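# Accurate inner solves force many outer iterations: inexact Newton interior-point methods for a class of elliptic boundary control problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the tolerance $\delta$ of the inner solver affects the number of outer iterations of a Newton interior-point method. The problems are five-point discretizations, with mesh size $h$, of a fixed linear-quadratic Dirichlet boundary control problem on the square, with a state bound on an interior rectangle. We assume that the optimal state touches the bound at finitely many nondegenerate interior points. We also assume that one explicit integral is nonzero, which is generic among such problems.

Suppose that the inner system is solved in condensed form, the start is mesh independent, the centring parameters are bounded below, and the usual centrality conditions hold. Then, for small $\delta+h$ and up to a logarithmic factor, at least $(\delta+h)^{-1}$ outer iterations are needed to bring the gap below an inverse power of $|\log(\delta+h)|$. This holds for every inner solver and every step-length rule. In particular, exact Newton steps attain the worst-case bound $\sqrt m$, up to logarithms, where $m$ is the number of inequalities.

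The dependence on $\delta$ is essentially sharp. On fine meshes and from a central starting point, a short-step method with a designed residual reaches the gap $\varepsilon$ in $O(\delta^{-1}\varepsilon^{-\eta}\log^2\delta)$ iterations, for any $\eta>0$. If the residual may enter the slack equations, $O(\log(1/\varepsilon))$ iterations suffice for fixed $\delta$.

## 1. Introduction

The finite-difference transcription of an elliptic control problem with state constraints is a large sparse program [14]. Bonettini, Galligani and Ruggiero [3] solve its Karush–Kuhn–Tucker (KKT) system $H(v)=0$ by an inexact version of the Newton interior-point (IP) method of [7]. They condense each Newton system, apply Hestenes' multiplier scheme to it, and stop when the residual is at most $\delta\|H(v)\|$.

Their convergence theory concerns one fixed discretization. Their outer iteration counts, however, depend on both the mesh and the inner solver. In one family the count rises from 29 to 501 as the grid grows from 99 to 499 points per side. We ask how the count depends on the mesh size $h$ and on $\delta$.

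The theory of inexact methods [2,4,8] treats the residual as an error, and shows that a small error preserves the behaviour of the exact method. We show that, for a class of boundary control problems, fast convergence is impossible without a residual. The class is defined by conditions C1 and C2 below, and the methods by conditions A1–A3. For small $\delta$ and $h$ the results are as follows.

* **Lower bound (Theorem 4).** Every such method in condensed form needs at least
$$c\,(\delta+h)^{-1}\,|\log(\delta+h)|^{-1/\theta}$$
outer iterations to reach a gap $\varepsilon\le c|\log(\delta+h)|^{-1/\theta}$. The exponent $\theta\in(0,1]$ depends only on the lower bound for the centring parameters. For exact steps and $h\to0$, the count is at least $c\,\varepsilon\exp(c\varepsilon^{-\theta})$.
* **Upper bounds (Theorem 6).** On fine meshes, from a central starting point, one such method needs only $O(\delta^{-1}\varepsilon^{-\eta}\log^2\delta)$ iterations. In reduced form, where the slack equations may carry a residual, $O((\delta^{-1/3}+\log(1/\varepsilon))\log^2\delta)$ iterations suffice. Each iteration solves one linear system with the usual sparsity pattern.

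The mechanism is geometric. The multiplier forms narrow peaks near the contact points. The barrier terms of the inactive constraints displace these peaks by a distance proportional to the gap, so the peaks must travel as the gap decreases. One Newton step moves a peak by at most a multiple of its width. With exact steps this width is exponentially small, or one mesh cell. A residual can widen the peaks, but only as far as the tolerance permits.

It is known that oversolving wastes work and can harm backtracking [6,21]. We know of no earlier lower bound on IP iterations in terms of the inner tolerance. For exact methods, Todd and Ye [20] proved a bound of order $m^{1/3}$ for long primal-dual steps. Deza, Nematollahi and Terlaky [5] obtained $\sqrt m$, up to logarithms, for path following. Both use linear programs constructed separately for each $m$, whereas we refine the mesh of one fixed problem. Testing IP methods on semi-infinite programs goes back to Powell [16] and Todd [19]. Papadopoulos and Hintermüller [15] prove a related layer-by-layer restriction for active-set methods.

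Schiela [18] analysed the measure-valued multipliers of barrier problems, and used rational barriers to keep the state off the bound. We borrow this idea in Section 4; see also [1,12]. Related regularizations perturb the constraint [17] or add a virtual control [11]. What is new in Section 4 is that the regularization fits inside the stopping rule of the ordinary Newton equation, at a cost that nearly matches the lower bound.

Section 2 describes the problem and the methods. Section 3 proves the lower bound and Section 4 the upper bounds. Section 5 shows that C1 and C2 hold for an open set of data.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on the data and on the fixed parameters of the method, but not on $h$, $\delta$, $\varepsilon$ or the iteration index. We write $a\asymp b$ for $cb\le a\le Cb$, and we set $\varpi(a)=a\sqrt{\log(2+1/a)}$, $\varpi(0)=0$. This function is increasing.

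## 2. An inexact Newton method for the KKT system of a control problem

Let $\Omega=(0,1)^2$ have boundary $\Gamma$, and let $\omega\subset\Omega$ be a closed rectangle. Consider
$$
\min\ \tfrac12\int_\Omega (y-y_d)^2+\tfrac\nu2\int_\Gamma z^2,\qquad -\nabla^2y=f\ \text{in }\Omega,\quad y=z\ \text{on }\Gamma,\quad y\le\psi\ \text{on }\omega, \tag{1}
$$
where $\nu>0$ and $f$ are constants, $y_d\in C(\overline\Omega)$ and $\psi\in C^2(\omega)$.

Let $h=1/(N+1)$. Denote by $\Omega_h$ the interior nodes, by $\Gamma_h$ the boundary nodes other than the corners, and by $\omega_h$ the $m\asymp h^{-2}$ nodes in $\omega$. The inner products on these sets have weights $h^2$, $h$ and $1/m$. All adjoints and norms of grid vectors refer to these inner products. We write $\langle\chi\rangle$ for the mean of $\chi$ over $\omega_h$, and $\|\chi\|_\gamma=\langle|\chi|^\gamma\rangle^{1/\gamma}$. Products of grid functions are pointwise.

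The five-point scheme reads $Ay=f+Bz$, where $A$ is the negative discrete Laplacian with zero boundary values. Let $R$ be the restriction to $\omega_h$. With adjoint state $w$, multiplier $\lambda\ge0$ and slack $s\ge0$, the KKT system for $v=(y,z,w,\lambda,s)$ is
$$
H(v)=\begin{pmatrix}H_1(v)\\ s\lambda\end{pmatrix}=0,\qquad
H_1(v)=\begin{pmatrix}(y-y_d-Aw+R^*\lambda,\ \ \nu z+B^*w)\\ f+Bz-Ay\\ s+Ry-\psi\end{pmatrix}. \tag{2}
$$
Thus $H$ has four blocks. We put
$$p=s\lambda,\qquad \mu=\langle p\rangle,\qquad P=\max p.$$
We call $\mu$ the gap; it is the duality gap when $H_1(v)=0$. The iteration is
$$
H'(v^{(k)})\Delta v=-H(v^{(k)})+\sigma_k\mu_k(0,0,0,1)+r^{(k)},\qquad v^{(k+1)}=v^{(k)}+\alpha_k\Delta v, \tag{3}
$$
with the inner stopping rule
$$\|r^{(k)}\|\le\delta\,\|H(v^{(k)})\|. \tag{4}$$
As in [3], a step is in *reduced form* if $r_4=0$, and in *condensed form* if $r_3=r_4=0$. The Hestenes solver gives steps in condensed form.

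Fix $M\ge1$ and $\sigma_{\min}\in(0,1)$. A finite run of (3)–(4) is *admissible* if the following conditions hold.

* **A1.** $s^{(k)}>0$, $\lambda^{(k)}>0$, $0<\alpha_k\le1$ and $\sigma_{\min}\le\sigma_k\le1$.
* **A2.** $p^{(k)}\ge\mu_k/M$, $\|H_1(v^{(k)})\|\le M\mu_k$ and $\|H(v^{(k)})\|\le M$.
* **A3.** $1/M\le p^{(0)}\le M$. Moreover, either $H_1(v^{(0)})=0$, or $\|H_1(v^{(0)})\|\ge1/M$ and $s^{(0)}$ is a constant in $[1/M,M]$.

The first two inequalities in A2 are the centrality conditions of [3,7]. The third follows from a line search that decreases $\|H\|$. For $f\ne0$, the cold start $y=z=w=0$, $s=\lambda=1$ satisfies A3. Hence the method of [3] is covered, when it uses mesh-weighted norms and the perturbation parameter $\mu_k$ of its implementation.

We first eliminate $y$, $z$ and $w$. Let $U=L^2(\Gamma)$, with inner product $(\cdot,\cdot)$.

**Proposition 1.** *There are $g,g_h\in C^2(\omega)$ and $\varphi,\varphi_h\in C^2(\omega;U)$, with $g_h\to g$ and $\varphi_h\to\varphi$ in $C^2$, that have the following properties.*

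*(a) After an affine change of the control, (1) becomes*
$$\min\ \tfrac12\|u\|^2,\qquad g(x)+(\varphi(x),u)\ge0\quad(x\in\omega). \tag{5}$$
*The values and first partial derivatives of $\varphi$ at finitely many distinct points are linearly independent.*

*(b) Put $K_h\lambda=(\varphi_h,\langle\lambda\varphi_h\rangle)$. There is a linear map $L$ such that every $v$ satisfies*
$$s=g_h+K_h\lambda+LH_1(v)\quad\text{on }\omega_h .$$
*For each $\lambda$ there is a unique point $\bar v(\lambda)$ with multiplier $\lambda$ and $H_1=0$.*

*(c) If $r=(r_1,r_2,0)$, then $e=Lr$ satisfies*
$$|e(x)|\le C\|r\|,\qquad |e(x)-e(x')|\le C\|r\|\,\varpi(|x-x'|). \tag{6}$$

**Proof.** Use the basis of $U$ formed by the functions $\sqrt2\sin(j\pi\,\cdot)$ on the four sides. Sine interpolation identifies grid controls isometrically with the span of the modes $j\le N$. The discrete harmonic extension $E_h=A^{-1}B$ maps mode $j$ of the bottom side to
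$$\sqrt2\,\sin(j\pi x_1)\,\frac{\sinh(\beta_j(1-x_2))}{\sinh\beta_j},\qquad \sinh\frac{\beta_jh}2=\sin\frac{j\pi h}2 .$$
Here $j\le\beta_j\le j\pi$, and $\beta_j\to j\pi$ as $h\to0$. The continuous extension $E$ is given by the same formula with $\beta_j=j\pi$. We set $E_h=0$ on the modes $j>N$.

These formulas define $\pi_h(x),\pi(x)\in U$ by $E_hz(x)=(\pi_h(x),z)$ and $Ez(x)=(\pi(x),z)$. On $\omega$ their components, with two derivatives, are bounded by $Cj^2e^{-cj}$. Hence $\pi_h\to\pi$ in $C^2(\omega;U)$.

The images of the modes of one side are orthogonal, with squared norms at most $1/(2j)$. So $E_h$ and $E$ have norm $O(J^{-1/2})$ on the modes $j>J$. The remaining inner products converge as Riemann sums. Therefore $Q_h=\nu I+E_h^*E_h$ tends in norm to $Q=\nu I+E^*E$, and $E_h^*\chi\to E^*\chi$ for every continuous $\chi$.

The function $y^p=fx_1(1-x_1)/2$ satisfies the scheme exactly, so $A^{-1}f=y^p-E_h(y^p|_{\Gamma_h})$. The sine interpolants of $y^p|_{\Gamma_h}$ converge in $U$, because their coefficients and their norms do. Hence the optimal controls $z_h^0=Q_h^{-1}E_h^*(y_d-A^{-1}f)$ of the problems without the bound converge to their continuous counterpart $z^0$. Define
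$$g_h=\psi-y^p-(\pi_h,\,z_h^0-y^p|_{\Gamma_h}),\qquad \varphi_h=-Q_h^{-1/2}\pi_h ,$$
and define $g$ and $\varphi$ likewise. The asserted convergence follows.

(a) Take $u=Q^{1/2}(z-z^0)$. The functions $(\varphi,u)$ include all harmonic polynomials. By complex Hermite interpolation, these take arbitrary values and gradients at finitely many points. This gives the independence.

(b) Write $H_1(v)=((r_y,r_z),r_2,r_3)$. Solving (2) for $y$, $w$ and then $z$ gives the claim, with
$$LH_1(v)=r_3+RA^{-1}r_2-RE_hQ_h^{-1}\big(r_z+E_h^*(r_y+A^{-1}r_2)\big).$$

(c) The last term above has $C^2$ norm at most $C\|r\|$. The matrix $A$ has orthonormal eigenvectors $2\sin(j_1\pi x_1)\sin(j_2\pi x_2)$, with eigenvalues at least $4|j|^2$. The bounds for $A^{-1}r_2$ follow from the Cauchy–Schwarz inequality and
$$\sum_j|j|^{-4}\le C,\qquad \sum_j|j|^{-4}\min(1,|j|^2a^2)\le C\varpi(a)^2 .\qquad\square$$

## 3. Analysis of the number of outer iterations

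Let $u^*$ solve (5), and let $s^*=g+(\varphi,u^*)$ be the optimal slack. We make two assumptions.

* **C1.** The zeros of $s^*$ are interior points $x_1^*,\dots,x_n^*$ of $\omega$, with $n\ge1$. The Hessian of $s^*$ is positive definite at each of them, and $u^*=\sum_i\lambda_i^*\varphi(x_i^*)$ with all $\lambda_i^*>0$.
* **C2.** Let $\Pi$ be the orthogonal projector onto $\{\varphi(x_1^*),\dots,\varphi(x_n^*)\}^\perp$. For some contact point, say $x_1^*$, and some direction $\zeta$,
$$D=\frac1{|\omega|}\int_\omega\frac{G(x)}{s^*(x)}\,dx\ne0,\qquad G(x)=(\Pi\,\partial_\zeta\varphi(x_1^*),\varphi(x)).$$

C1 is the usual nondegeneracy condition of semi-infinite programming [9]. The integral in C2 converges because $G$ vanishes at the contact points. Reversing $\zeta$ if necessary, we take $D>0$.

For any point $v$ we put $u=\langle\lambda\varphi_h\rangle$. If $\hat u\in U$ satisfies $s+(\varphi_h,\hat u-u)\ge c$ on $\omega_h$, then multiplying by $\lambda$ and averaging gives
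$$c\langle\lambda\rangle\le\mu+(u,\hat u-u)\le\mu+\tfrac14\|\hat u\|^2. \tag{7}$$
Since constants are harmonic, there is a fixed $\bar u$ with $g_h+(\varphi_h,\bar u)\ge1$ for all small $h$.

The map $H_1$ is affine. So along a run in condensed form,
$$H_1(v^{(k)})=\kappa_kH_1(v^{(0)})+\tilde H_k,\qquad \kappa_{k+1}=(1-\alpha_k)\kappa_k,\qquad \tilde H_{k+1}=(1-\alpha_k)\tilde H_k+\alpha_kr^{(k)},$$
where we omit the zero block $r_4$. Here $\tilde H_0=0$, and the third block of $\tilde H_k$ vanishes. We take $\kappa_0=0$ for a feasible start and $\kappa_0=1$ otherwise. Put $Z_k=\|\tilde H_k\|$. Dropping the index, we have
$$s=t+e,\qquad t=g_h+K_h\lambda+\kappa e_0,\qquad e=L\tilde H. \tag{8}$$
For an infeasible start, $e_0=s^{(0)}-g_h-K_h\lambda^{(0)}$ is bounded in $C^2(\omega)$ by A3. For a feasible start we set $e_0=0$. Thus $t\in C^2(\omega)$ is the smooth part of the slack.

Fix small disjoint discs $B_i\subset\omega$, centred at the $x_i^*$, on which $s^*$ is uniformly convex. The next two theorems concern any points of the form (8) with $s,\lambda>0$. In them $h+\mu+\kappa+Z$ is assumed small, and $o(1)$ tends to zero uniformly with this sum and with the length $\ell$ introduced below.

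**Theorem 1.** *Assume C1.*

*(a) As $h+\mu+\kappa+Z\to0$, we have $t\to s^*$ in $C^2$. The measures with mass $\lambda(x)/m$ at each node $x$ converge weakly to the measure with masses $\lambda_i^*$ at $x_i^*$.*

*In particular $t$ has a unique minimizer $\xi_i$ in $B_i$, and $\xi_i\to x_i^*$. Put $\xi=(\xi_1,\dots,\xi_n)$ and $d(x)=\min_i|x-\xi_i|$, and let $\hat x_i$ be a node nearest to $\xi_i$.*

*(b) There are $c_1>0$ and $C_0\ge1$ such that, if*
$$\ell\ge h+\varpi(Z)+\exp(-c_1/P), \tag{9}$$
*then $s(\hat x_i)\le C\ell^2$ and $|t(\xi_i)|\le C\ell$. Moreover $s\ge cd^2$ at all nodes with $d\ge C_0\ell$.*

*(c) If $v$ and $v'$ both satisfy (9), and $s'\le(M+2)s$, then*
$$|\xi'-\xi|\le C\ell,\qquad \frac{|s'-s|}{s}\le\frac{C\ell}{\ell+d}+o(1).$$

**Proof.** (a) By (7) with $\hat u=\bar u$, the total masses are bounded. Along a subsequence the measures converge weakly to some $\lambda_\infty\ge0$. Then $u\to u_\infty=\int\varphi\,d\lambda_\infty$ in norm, since $\varphi$ is continuous on a compact set. So $t\to s_\infty=g+(\varphi,u_\infty)$ in $C^2$.

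By (6), $e\to0$ uniformly. Therefore $s_\infty\ge0$ and $\int s_\infty\,d\lambda_\infty=0$. These are the optimality conditions of (5), so $u_\infty=u^*$. The linear independence of the $\varphi(x_i^*)$ identifies $\lambda_\infty$.

(b) Considering $a\ge Z$ and $a\le Z$ separately gives $Z\varpi(a)\le\varpi(Z)(Z+a)$. Hence (6) yields
$$|e(x)|\le C\ell,\qquad |e(x)-e(x')|\le C\ell\,(\ell+|x-x'|). \tag{10}$$
Together with the uniform convexity of $t$, this gives
$$s(x)\ge s(\hat x_i)+c|x-\xi_i|^2-C\ell^2\qquad(x\in B_i\cap\omega_h). \tag{11}$$
Since $s(\hat x_i)>0$, and $s\ge c$ outside the discs, we obtain $s\ge cd^2$ for $d\ge C_0\ell$.

Suppose that $s(\hat x_i)=a^2\ge2C\ell^2$, with $C\ge1$ as in (11). Then $s\ge c(a^2+|x-\xi_i|^2)$ on $B_i$, and $h\le a=o(1)$. So
$$\tfrac12\lambda_i^*\le\langle\lambda\mathbf 1_{B_i}\rangle\le P\langle\mathbf 1_{B_i}/s\rangle\le CP\log(1/a).$$
This defines $c_1$ such that $a\le\exp(-c_1/P)\le\ell$. Thus $s(\hat x_i)\le C\ell^2$ in every case. Finally, $t(\xi_i)=s(\hat x_i)-e(\hat x_i)+O(h^2)=O(\ell)$.

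(c) We have $s'(\hat x_i)\le C\ell^2$. Part (b) for $v'$ then gives $|\hat x_i-\xi_i'|\le C\ell$, which proves the first claim.

Consequently $\nabla(t'-t)(\xi_i)=O(\ell)$, while $\|t'-t\|_{C^2}=o(1)$. Compare a node $x$ with $\hat x_i$, where $\xi_i$ is the minimizer nearest to $x$. Taylor's formula and (10) give
$$|s'-s|\le C\ell(\ell+d)+o(1)\,d^2.$$
Where $d\ge C_0\ell$, divide by $s\ge cd^2$. Elsewhere use $|s'-s|\le(M+1)s$. $\square$

The next theorem shows that, for nearly uniform products, the position $\xi$ determines the gap.

**Theorem 2.** *Assume C1 and C2, and let $2<\gamma<\infty$. There are functions $\Psi_h$, Lipschitz near $(x_1^*,\dots,x_n^*)$ uniformly in $h$, such that (9) implies*
$$|\Psi_h(\xi)-D\mu|\le C\big(\ell+\kappa+\|p-\mu\|_\gamma\big)+o(1)\,\mu .$$

**Proof.** Let
$$\hat\varphi=\partial_\zeta\varphi_h(\xi_1)-\sum_ia_i(\xi)\varphi_h(\xi_i)$$
be the component of $\partial_\zeta\varphi_h(\xi_1)$ orthogonal to all $\varphi_h(\xi_i)$. The Gram matrix of the $\varphi_h(\xi_i)$ is uniformly invertible, so the $a_i$ are uniformly bounded and Lipschitz. Define
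$$\Psi_h(\xi)=\sum_ia_i(\xi)g_h(\xi_i)-\partial_\zeta g_h(\xi_1).$$
We evaluate $(\hat\varphi,u)$ in two ways. First, $(\varphi_h,u)=t-g_h-\kappa e_0$, with $\nabla t(\xi_1)=0$ and $t(\xi_i)=O(\ell)$. Hence
$$(\hat\varphi,u)=\Psi_h(\xi)+O(\ell+\kappa).$$

Second, $(\hat\varphi,u)=\langle\lambda\hat G\rangle$, where $\hat G=(\hat\varphi,\varphi_h)$. This function vanishes at each $\xi_i$, so $|\hat G|\le Cd$. The nodes with $d<C_0\ell$ therefore contribute $O(\ell)$. Put $W=0$ at those nodes and $W=\hat G/s$ at the others. Then
$$(\hat\varphi,u)=\mu\langle W\rangle+\langle(p-\mu)W\rangle+O(\ell).$$
By Theorem 1(b), $|W|\le C/d$. So $\|W\|_{\gamma'}\le C$ for the conjugate exponent $\gamma'<2$, and Hölder's inequality bounds the second term.

Outside discs of any fixed radius $a$ about the contact points, $W\to G/s^*$ uniformly. These discs contribute $O(a)$ to $\langle W\rangle$. Hence $\langle W\rangle=D+o(1)$. $\square$

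Condition A2 gives no useful upper bound on $p/\mu$. We now show that the Newton equation itself supplies the bounds we need. Fix $\theta\in(0,1]$ with
$$\sigma_{\min}^{\theta}>1/4; \tag{12}$$
if $\sigma_{\min}>1/4$, one may take $\theta=1$. Fix also $\sigma\in(0,\sigma_{\min})$ with $\sigma^\theta>1/4$, and $\gamma>2$ with $\theta+2/\gamma>1$. Define $\beta>0$ by $1+\beta=(1-\sigma/2)/(1-\sigma)$.

**Theorem 3.** *Assume C1. Consider an admissible run in condensed form, with (4) replaced by $\|r^{(k)}\|\le\delta\mu_k$. There are $\delta_1,h_1>0$ such that the following holds for $\delta\le\delta_1$ and $h\le h_1$.*

*(a) For all $k$,*
$$s^{(k+1)}\le(M+2)s^{(k)},\quad \mu_{k+1}\asymp\mu_k,\quad Z_k\le C\delta\mu_k,\quad \kappa_k\le C\mu_k,\quad P_k\le C\mu_k^\theta .$$

*(b) Put $Y_k=\|(p^{(k)}-\mu_k)_+\|_\gamma+\kappa_k$. For each $\eta\in(0,1]$ there is $C_\eta$ such that*
$$Y_k\le\eta\mu_k+C_\eta\mu_k^{1+\beta},$$
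*provided that $\mu_j\ge h$ for all $j<k$.*

**Proof.** We drop the index and mark the next iterate by $+$.

(a) *One step.* Put $a=(s^+-s)/s$ and $b=(\lambda^+-\lambda)/\lambda$. The fourth block of (3) gives
$$a+b=\alpha(\sigma_k\mu/p-1),\qquad p^+=(1-\alpha)p+\alpha\sigma_k\mu+pab. \tag{13}$$
By A2, $|a+b|\le\alpha M$. Since $a,b>-1$, we get $s^+\le(M+2)s$ and $\lambda^+\le(M+2)\lambda$. From $ab\le(a+b)^2/4$ and $ab\le a(a+b)$ we obtain
$$p^+\le(1-\tfrac34\alpha)p+C\alpha\mu,\qquad ab\le\alpha M|a|. \tag{14}$$
As $\mu_k\le M$, it follows that $P_k\le C$ and $\mu^+\le C\mu$. Also $Z_k\le\delta M$, and A2 and A3 give
$$\kappa_k\le M(M\mu_k+Z_k). \tag{15}$$
For $\hat u=\kappa u^{(0)}+(1-\kappa)\bar u$ and small $\delta$,
$$s+(\varphi_h,\hat u-u)=\kappa s^{(0)}+(1-\kappa)\big(g_h+(\varphi_h,\bar u)\big)+e\ge c .$$
So (7) gives $\langle\lambda^{(k)}\rangle\le C$, and the $t^{(k)}$ are bounded in $C^2$.

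*Small gaps.* Suppose that $Z\le\mu$. Then $\kappa$, $\kappa^+$, $Z^+$ and $\mu^+$ are all $O(\mu)$. So Theorem 1(a) applies to both iterates as $h+\mu\to0$. We have
$$s^+-s=K_h(\lambda^+-\lambda)+\alpha\chi,\qquad \chi=L(r-\tilde H)-\kappa e_0 .$$
By (6), the functions $\chi/\mu$ are uniformly bounded and equicontinuous. Since $\lambda$ and $\lambda^+$ have the same weak limit,
$$\langle pab\rangle=\|u^+-u\|^2+\alpha\langle\chi(\lambda^+-\lambda)\rangle\ge-o(1)\,\alpha\mu. \tag{16}$$
Hence there is $\bar\mu\in(0,1]$ such that, for small $h$,
$$Z\le\mu\le\bar\mu\quad\Longrightarrow\quad\mu^+\ge(1-\alpha+\alpha\sigma)\mu. \tag{17}$$

*Large gaps.* We claim that, for small $h$ and $\delta$,
$$\mu\ge\bar\mu\quad\Longrightarrow\quad\mu^+\ge c. \tag{18}$$
Otherwise there is a sequence of steps with $\mu\ge\bar\mu$ and $h,\delta,\mu^+\to0$. By (15) and Theorem 1(a), the weak limit of $\lambda^+$ has an atom at $x_1^*$. Along a subsequence, $s$ converges uniformly to a function $s_\infty\ge0$ with Lipschitz gradient.

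If $s_\infty(x_1^*)>0$, then $\lambda^+\le C\lambda\le C/s$ is bounded near $x_1^*$, which excludes an atom. If $s_\infty(x_1^*)=0$, then $s_\infty\le C|x-x_1^*|^2$, so $1/s_\infty$ is not integrable. Then $\langle\lambda\rangle\ge(\bar\mu/M)\langle1/s\rangle\to\infty$, which is also impossible. This proves (18).

*Induction.* We prove $Z_k\le C_1\delta\mu_k$ and $P_k\le C_1\mu_k^\theta$ for a large constant $C_1$, taking $\delta_1\le1/C_1$. The bounds hold for $k=0$. By (18), they hold after any step with $\mu\ge\bar\mu$.

If $\mu\le\bar\mu$, then (17) applies. For $C_1\ge1/\sigma$ it gives
$$Z^+\le\big((1-\alpha)C_1+\alpha\big)\delta\mu\le C_1\delta\mu^+.$$
For $C_1(\sigma^\theta-\frac14)\ge C$, (14) and the concavity of the power $\theta$ give
$$P^+\le\big((1-\tfrac34\alpha)C_1+C\alpha\big)\mu^\theta\le C_1(1-\alpha+\alpha\sigma^\theta)\mu^\theta\le C_1(\mu^+)^\theta .$$
The remaining claims of (a) follow from (15), (17) and (18).

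(b) Let $h\le\mu$, with $\mu$ small. By (a), both iterates satisfy (9) with $\ell=C\varpi(\mu)$. By (13), (14) and (16),
$$p^+-\mu^+\le(1-\alpha)(p-\mu)+\alpha M|a|p+o(1)\,\alpha\mu .$$
Now $\|\ell/(\ell+d)\|_\gamma\le C\ell^{2/\gamma}$ and $\|p\|_\gamma\le\mu+Y$. Theorem 1(c) therefore gives
$$\|ap\|_\gamma\le C\mu^\theta\ell^{2/\gamma}+o(1)(\mu+Y)=o(1)(\mu+Y),$$
because $\theta+2/\gamma>1$. Thus $Y^+\le(1-\alpha)Y+o(1)\,\alpha(\mu+Y)$.

Choose $\hat\mu\le\bar\mu$ so that this $o(1)$ is at most $\eta\sigma/2$ when $\mu\le\hat\mu$. For such steps, (17) yields
$$Y^+-\eta\mu^+\le(1-\alpha+\alpha\sigma/2)(Y-\eta\mu).$$
By Bernoulli's inequality, $1-\alpha+\alpha\sigma/2\le(1-\alpha+\alpha\sigma)^{1+\beta}$. So these steps preserve the claimed bound. At $k=0$, and after a step with $\mu>\hat\mu$, the gap is bounded below and $Y$ is bounded above. The bound then holds for large $C_\eta$. $\square$

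We can now prove the main result.

**Theorem 4.** *Assume C1, C2 and (12). There are $c,\varepsilon_0,\delta_0,h_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $0\le\delta\le\delta_0$ and $h\le h_0$. If an admissible run in condensed form reaches $\mu_k\le\varepsilon$, then*
$$k\ \ge\ \frac{c\,\varepsilon}{h+\varpi(\delta\varepsilon)+\exp(-c\,\varepsilon^{-\theta})}. \tag{19}$$
*In particular, if $\varepsilon\le c|\log(\delta+h)|^{-1/\theta}$, then*
$$k\ \ge\ \frac{c}{(\delta+h)\,|\log(\delta+h)|^{1/\theta}}. \tag{20}$$

**Proof.** Take $\varepsilon_0<1/M$, and let $k\ge1$ be the first index with $\mu_k\le\varepsilon$. If $h>\varepsilon$, then (19) is trivial, so assume $h\le\varepsilon$.

Under the hypotheses of Theorem 3, part (b) with $\eta=1$ gives
$$\|H(v^{(j)})\|\le(M+1)\mu_j+Y_j\le C_2\mu_j .$$
This estimate uses only the steps before $j$. Take $\delta_0\le\delta_1/C_2$. By induction on $j$, rule (4) then implies $\|r^{(j)}\|\le C_2\delta\mu_j$ for all $j<k$. So Theorem 3 applies to the whole run.

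Since $\mu_{j+1}\ge c\mu_j$, there is a constant $\Lambda$ such that $\mu_j>\Lambda\varepsilon$ implies $\mu_{j+1}\ge2\varepsilon$. For small $\varepsilon_0$ we have $\mu_0>\Lambda\varepsilon$. Let $j_0-1$ be the last index before $k$ whose gap exceeds $\Lambda\varepsilon$. Then
$$\mu_{j_0}-\mu_k\ge\varepsilon,\qquad \mu_j\asymp\varepsilon\quad(j_0\le j\le k).$$
By Theorem 3(a), all these iterates satisfy (9) with
$$\ell=C\big(h+\varpi(\delta\varepsilon)+\exp(-c\,\varepsilon^{-\theta})\big).$$

By Theorem 3(b), they also satisfy $Y_j=o(\varepsilon)$ as $\varepsilon\to0$. The negative part of $p-\mu$ is at most $\mu$ and has the same mean as the positive part. Its norm is therefore at most $\mu^{1-1/\gamma}Y^{1/\gamma}$. Hence $\kappa_j+\|p^{(j)}-\mu_j\|_\gamma=o(\varepsilon)$.

Apply Theorem 2 at $j_0$ and at $k$, and Theorem 1(c) to each step between them. This gives
$$D\varepsilon\le C|\xi^{(j_0)}-\xi^{(k)}|+C\ell+o(\varepsilon)\le C(k-j_0+1)\,\ell+o(\varepsilon).$$
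For small $\varepsilon_0$, (19) follows.

For (20), apply (19) at the level $\varepsilon_*=(c/|\log(\delta+h)|)^{1/\theta}$, which the run must also reach. At this level the denominator in (19) is at most $C(\delta+h)$. $\square$

For $\delta=0$, (20) reads $k\ge c\sqrt m/(\log m)^{1/\theta}$. The exact short-step method for monotone complementarity problems [10], started on the central path with gap one, is admissible and needs $O(\sqrt m\log(1/\varepsilon))$ iterations. So the exponent $1/2$ is optimal.

## 4. Inexact solution of the KKT system in condensed and reduced form

We now choose the residual so that it widens the peaks of the multiplier. Only C1 is needed in this section.

Fix an integer $q\ge1$. Let $F$ be a smooth function on $(0,\infty)$ with $F'>0$, $F(a)=a^{q+1}$ for $a\le1/2$, and $F(a)=a$ for $a\ge1$. Then
$$F(a)\asymp\min(a,a^{q+1}),\qquad aF'(a)\asymp F(a),\qquad |a^jF^{(j)}(a)|\le CF(a)\quad(j\le3).$$
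Let $0<\hat\delta\le1/3$ and $S=\log(1/\hat\delta)$. For $0<\tau\le1$ put
$$\rho=(\hat\delta\tau)^2\ \ \text{(condensed variant)},\qquad \rho=(\hat\delta\tau)^{2/3}\ \ \text{(reduced variant)},$$
$$F_\tau(a)=\rho F(a/\rho),\qquad \ell=\ell(\tau)=\rho^{1/2}\tau^{1/(2q)} .$$
The constants below do not depend on $\hat\delta$.

With $t=g_h+K_h\lambda$, we follow the solutions of $s=F_\tau(t)$, $s\lambda=\tau$ by the Newton step
$$s+\Delta s=F_\tau(t)+F_\tau'(t)\,\Delta t,\qquad \lambda\Delta s+s\Delta\lambda=\tau-s\lambda,\qquad \Delta t=K_h\Delta\lambda. \tag{21}$$
The matrix $K_h$ need not be formed. System (21) is the usual sparse reduced system, with a different right-hand side and with the diagonal $s/\lambda$ replaced by $s/(\lambda F_\tau'(t))$.

For $s,\lambda,t>0$ on $\omega_h$, define a norm and a proximity measure by
$$\|\chi\|_*=\|\chi\|_\infty+\ell^{-1}\langle\lambda\sqrt t\,|\chi|\rangle,\qquad \Theta_\tau=\Big\|\frac{s\lambda}\tau-1\Big\|_*+\Big\|\frac s{F_\tau(t)}-1\Big\|_* .$$

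**Theorem 5.** *Assume C1. There are $\tau_0,c_2>0$ such that the following holds if $\tau\le\tau_0$, $h\le c_2\ell$ and $\Theta_\tau\le c_2/S$.*

*(a) We have $t\ge c(\ell^2+d^2)$ on $\omega$. Moreover,*
$$\|1\|_*\le C\,\frac{\ell+\tau}{\ell},\qquad \langle|\chi|\rangle\le C\,\frac{\ell}{\ell+\tau}\,\|\chi\|_*\quad\text{for every }\chi .$$

*(b) System (21) has a unique solution. After the full step, $s^+$, $\lambda^+$ and $t^+$ are positive on $\omega_h$, and $\Theta_\tau^+\le CS^2\Theta_\tau^2$.*

*(c) The function $e=s^+-t^+$, extended by zero to $\Omega_h$, satisfies $\|e\|\le C\rho^{3/2}$ and $\|Ae\|\le C\rho^{1/2}$.*

**Proof.** (a) Since $\Theta_\tau\le1/2$ and $\tau\rho^q=\ell^{2q}$,
$$\lambda t\asymp\tau+(\ell^2/t)^q. \tag{22}$$
So $\langle\lambda t\rangle\le a\langle\lambda\rangle+C\tau(1+a^{-q})$ for every $a>0$. Apply (7) to $\bar v(\lambda)$, whose slack is $t$. We find first that $\langle\lambda\rangle\le C$, and then that $\langle\lambda t\rangle\to0$ as $\tau\to0$. Thus Theorem 1(a) applies to $\bar v(\lambda)$. It defines $\xi$ and $d$, and it gives $\langle\lambda\mathbf 1_{B_i}\rangle\asymp1$.

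Let $t_i$ be the least nodal value of $t$ in $B_i$. From $\lambda\le m\langle\lambda\rangle\le Ch^{-2}$, (22) and $h\le\ell$, we get $t_i\ge ch^2$. Since $t_i-Ch^2\le t(\xi_i)\le t_i$, it follows that $t\asymp t_i+d^2$ at the nodes of $B_i$. Summing the values of $\lambda$ given by (22) over $B_i$ yields
$$\tau\log(1/t_i)+(\ell^2/t_i)^q\asymp1 .$$
Hence $t_i\ge c\ell^2$, and so $\log(1/t_i)\le C(S+\log(1/\tau))$. As $\tau\log(1/\tau)$ is small, we conclude that
$$\tau+(\ell^2/t_i)^q\ge c/S. \tag{23}$$

For small $c_2$ we have $t(\xi_i)\ge t_i/2$, so $t\ge c(\ell^2+d^2)$ on all of $\omega$. With (22) this gives $\langle\lambda\sqrt t\rangle\le C(\tau+\ell)$. Also $\lambda\sqrt t\ge c\tau$. These two bounds imply the norm inequalities.

(b) The system is uniquely solvable, because $K_h$ is positive semidefinite and $s/(\lambda F_\tau')>0$. Put $a=\Delta s/s$, $b=\Delta\lambda/\lambda$ and $V=F_\tau'(t)/s$, so that $V\asymp1/t$. Then (21) gives
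$$b=\chi-V\Delta t,\qquad \chi=\frac{\tau}{s\lambda}-\frac{F_\tau(t)}s,\qquad \|\chi\|_*\le C\Theta_\tau .$$
With $\Delta u=\langle\Delta\lambda\,\varphi_h\rangle$ we have $\|\Delta u\|^2=\langle\lambda b\,\Delta t\rangle$. Therefore
$$X^2:=\|\Delta u\|^2+\langle\lambda V(\Delta t)^2\rangle=\langle\lambda\chi\,\Delta t\rangle. \tag{24}$$

At least $ct_im$ nodes lie within distance $\sqrt{t_i}+h$ of $\xi_i$. At these nodes $t\asymp t_i$, and $\lambda V\ge c/(St_i^2)$ by (22) and (23). So at one of them $|\Delta t|\le CX\sqrt{St_i}$. Since $\|\Delta t\|_{C^2}\le C\|\Delta u\|\le CX$, we obtain
$$|\Delta t|\le CX\sqrt{St}\quad\text{on }\omega .$$
Inserting this in (24) gives
$$X\le C\sqrt S\,\ell\,\Theta_\tau,\qquad \frac{|\Delta t|}t\le CS\,\Theta_\tau\,\frac{\ell}{\sqrt t}. \tag{25}$$

Now $\|\ell/\sqrt t\|_*\le C+\langle\lambda\rangle\le C$. Thus $\Delta t/t$, $b$ and $a=\tau/(s\lambda)-1-b$ all have norm $\|\cdot\|_*$ at most $CS\Theta_\tau\le1/2$. Positivity follows, and the old and new norms are uniformly equivalent. The new defects are
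$$\frac{s^+\lambda^+}{\tau}-1=\frac{s\lambda}{\tau}\,ab,\qquad \frac{s^+}{F_\tau(t^+)}-1=O\big((\Delta t/t)^2\big).$$
The inequality $\|\chi_1\chi_2\|_*\le\|\chi_1\|_\infty\|\chi_2\|_*$ completes the proof of (b).

(c) Let $\Phi(a)=F_\tau(a)-a$. By (21),
$$e=\Phi(t)+\Phi'(t)\,\Delta t .$$
This formula defines a $C^2$ function on $\omega$. It vanishes where $t\ge\rho$, so it is supported in $\{d\le C\sqrt\rho\}$, away from $\partial\omega$.

We have $|\Phi^{(j)}(t)|\le Ct^{1-j}$ for $j\le3$. By (a) and (25), $|\Delta t|\le t$, the gradients of $t$ and $\Delta t$ are $O(\sqrt t)$, and their Hessians are bounded. The chain rule shows that $|e|\le C\rho$ and that the Hessian of $e$ is bounded. Hence $|Ae|\le C$. Since $h\le\sqrt\rho$, both $e$ and $Ae$ vanish outside $O(\rho h^{-2})$ nodes. The two estimates follow. $\square$

**Theorem 6.** *Assume C1 and let $\eta>0$. There are $\tau_0,\delta_0,c,C>0$ and $M\ge1$ such that the following holds for $0<\delta\le\delta_0$ and $0<\varepsilon\le\tau_0$. In each case below there is an admissible run, with $\sigma_{\min}=1/2$, that starts at the central point with gap $\tau_0$, solves one system (21) per iteration, and reaches $\mu_k\le\varepsilon$.*

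*(a) If $h\le c\,\delta\,\varepsilon^{1+\eta}$, the run is in condensed form and*
$$k\le C\,\delta^{-1}\varepsilon^{-\eta}\log^2(1/\delta).$$

*(b) If $h\le c\,\delta^{1/3}\varepsilon^{1/2}$, the run is in reduced form and*
$$k\le C\big(\delta^{-1/3}+\log(1/\varepsilon)\big)\log^2(1/\delta).$$

**Proof.** Take $q\ge1/(2\eta)$ in case (a) and $q=3$ in case (b). Let $\hat\delta=c_3\delta$, with a small constant $c_3$ chosen below.

*The start.* The central point is obtained by minimizing $\frac12\|u\|^2-\tau_0\langle\log(g_h+(\varphi_h,u))\rangle$. It has $H_1=0$, $s=t$ and $s\lambda=\tau_0$. For small $\tau_0$ and $h$, Theorem 1(a) gives $t\ge c$ outside the discs and $t\le t_i+Cd^2$ on $B_i$. Hence
$$C\ge\langle\lambda\rangle\ge c\,\tau_0\log\frac1{t_i+h^2}.$$
So for small $h$, $t$ is bounded below by a positive constant depending on $\tau_0$. For small $\delta_0$ we therefore have $t\ge\rho$ and $\Theta_{\tau_0}=0$.

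*The iteration.* With a small constant $c_4$, put
$$\bar\beta=c_4S^{-2},\qquad \beta_k=\bar\beta\,\frac{\ell(\tau_k)}{\ell(\tau_k)+\tau_k},\qquad \tau_{k+1}=(1-\beta_k)\tau_k .$$
Take the full step (21) with $\tau=\tau_{k+1}$, and stop when $\tau_k\le\varepsilon/2$. All $\tau_k$ are then at least $\varepsilon/4$, so the assumptions on $h$ ensure $h\le c_2\ell(\tau_k)$.

Suppose that $\Theta_{\tau_k}\le\bar\beta$ at iterate $k$. Replacing $\tau_k$ by $\tau_{k+1}$ changes both defects by $O(\beta_k)$ pointwise, and changes $\ell$ by a bounded factor. By Theorem 5(a), $\Theta_{\tau_{k+1}}\le C\bar\beta$. By Theorem 5(b), the next iterate has
$$\Theta_{\tau_{k+1}}\le CS^2\bar\beta^2=Cc_4\bar\beta .$$
For small $c_4$ this closes the induction. With Theorem 5(a) it also gives $|\mu_k/\tau_k-1|\le\beta_k/2$. Hence $\sigma_k=\tau_{k+1}/\mu_k$ lies in $[1/2,1)$, and the fourth block of (3) holds with $r_4=0$ and $\alpha_k=1$.

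*The residual.* Let $e=s-t$, extended by zero. In case (b), let the iterate be $\bar v(\lambda)$ with its slack replaced by $s$. Then $H_1=(0,0,e)$. In case (a), also replace $y$ by $y-e$. Then $H_1=((-e,0),Ae,0)$.

Since $H_1$ is affine and $\alpha_k=1$, the first three blocks of $r^{(k)}$ equal $H_1(v^{(k+1)})$. So the steps have the asserted forms. In both cases Theorem 5(c) gives
$$\|r^{(k)}\|\le C\hat\delta\,\tau_{k+1}\le\delta\mu_k\le\delta\|H(v^{(k)})\|$$
for small $c_3$. This is (4). Conditions A1–A3 hold for large $M$, since $p^{(k)}\asymp\tau_k$.

*The count.* Halving $\tau$ takes at most $CS^2(1+\tau/\ell)$ iterations. In case (a), $\tau/\ell=\hat\delta^{-1}\tau^{-1/(2q)}$. In case (b), $\tau/\ell=\hat\delta^{-1/3}\tau^{1/2}$. Summing over dyadic values of $\tau$ gives the two bounds. $\square$

Under C1 and C2, take $\varepsilon=\delta^a$ for a fixed $a>0$, and a sufficiently fine mesh. By Theorems 4 and 6(a), for every $\eta>0$ the shortest admissible run in condensed form from the above starting point has length between
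$$\frac{c}{\delta\log(1/\delta)}\qquad\text{and}\qquad C\,\delta^{-1-\eta}.$$
In reduced form, $C\delta^{-1/3}\log^2(1/\delta)$ iterations suffice for the same task.

## 5. Problems that satisfy the assumptions

**Proposition 2.** *Fix $\omega$, $\nu$, $f$ and $y_d$. Condition C1 holds on a nonempty open set of bounds $\psi\in C^2(\omega)$, and any finite nonempty set of interior points occurs as the contact set. Condition C2 holds on an open dense subset of this set.*

**Proof.** The function $\varphi$ does not depend on $\psi$, and neither does $g-\psi$. Choose points $x_i^*$, numbers $\lambda_i^*>0$, and a smooth $s^*\ge0$ with nondegenerate zeros exactly at the $x_i^*$. With $u^*=\sum_i\lambda_i^*\varphi(x_i^*)$ and $g=s^*-(\varphi,u^*)$, condition C1 holds.

For openness, consider the equations $t(\xi_i)=0$ and $\nabla t(\xi_i)=0$ in the unknowns $(\lambda_i,\xi_i)$, where $t=g+(\varphi,u)$ and $u=\sum_i\lambda_i\varphi(\xi_i)$. A vector in the kernel of the Jacobian at the solution satisfies
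$$(\varphi(x_i^*),\dot u)=0,\qquad (\nabla\varphi(x_i^*),\dot u)=-\operatorname{Hess}s^*(x_i^*)\,\dot\xi_i .$$
It follows that
$$\|\dot u\|^2=-\sum_i\lambda_i^*\,\dot\xi_i^{\,T}\operatorname{Hess}s^*(x_i^*)\,\dot\xi_i .$$
So $\dot\xi_i=0$ and $\dot u=0$, and then $\dot\lambda_i=0$. By the implicit function theorem, the equations have a nearby solution for every nearby $g$. Its function $t$ is convex on the discs $B_i$ and positive outside them. Hence it is the optimal slack, and C1 holds. The integrands $G/s^*$ are bounded by $C/d$, so $D$ is continuous in $\psi$.

For density, note that $\partial_\zeta G(x_1^*)=\|\Pi\,\partial_\zeta\varphi(x_1^*)\|^2>0$ by Proposition 1(a). Hence $G>0$ on some disc free of contact points. Add to $\psi$ an arbitrarily small nonnegative bump supported in that disc. This leaves $u^*$ and $G$ unchanged, and it strictly decreases $D$. $\square$

Constant bounds, as in the test problems of [14], also occur. Let $f>0$, and let $y_d$ be the state belonging to $z=0$, so that $g=\psi-y_d$. By symmetry and the concavity of $\sqrt{y_d}$ [13], the centre $x^c$ of $\Omega$ is the only maximum point of $y_d$, and the Hessian there is $-(f/2)I$. Symmetry also gives $(\nabla\varphi(x^c),\varphi(x^c))=0$.

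Let $x^c$ be interior to $\omega$, and let $\psi$ be a constant slightly below $y_d(x^c)$. Then C1 holds with the single contact point $x^c$ and with $\lambda_1^*=(y_d(x^c)-\psi)/\|\varphi(x^c)\|^2$. For $\zeta=(1,0)$, the function $G/s^*$ is odd about the line $x_1=1/2$, and near $x^c$ it has the sign of $x_1-1/2$. So C2 holds for every sufficiently small axis-parallel rectangle $\omega$ around $x^c$ that is not symmetric about this line.

## 6. Conclusions

For boundary control problems satisfying C1 and C2, the inner tolerance limits the speed of the outer iteration. Admissible Newton IP methods in condensed form need about $(\delta+h)^{-1}$ iterations, whichever inner solver they use, and the exponent of $\delta$ is sharp on fine meshes. As $h\to0$, exact steps need a number of iterations exponential in $\varepsilon^{-\theta}$. For fixed $\delta>0$, suitably chosen inexact steps need $O(\varepsilon^{-\eta})$ iterations in condensed form and $O(\log(1/\varepsilon))$ in reduced form.

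The results are asymptotic. We have not estimated the constants, and we do not claim that they explain the particular counts reported in [3]. The lower bound covers the Hestenes solver, but the upper bounds use a designed residual. They also use centring parameters close to one, and do not impose the restriction $\sigma_{\max}+\delta_{\max}<1$ of [3]. Whether a truncated Hestenes iteration produces a helpful residual by itself remains open.
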